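# Sharp limits on learning from few examples with polynomial feature maps

Claude

*Autonomous unpublished manuscript*

**Abstract.** Guarantees for few-shot learning in a feature space depend on an exponent which acts as the dimension of the mapped data. We ask how large a polynomial feature map of degree $m$ on $\mathbb R^n$ can make this exponent. Over all such maps and all data distributions, the least probability that two independent samples fail to be $\delta$-orthogonal is
$$\Big[\Theta\Big(1+\frac mn+\frac m{\log(1/\delta)}\Big)\Big]^{-n},$$
with absolute constants, for all $n$, $m$ and $\delta\le1/2$. For data with independent attributes we also find the leading constant at high degree and small $\delta$, both for quasi-orthogonality and for the small-ball probability behind the few-shot guarantees. The two constants are given by the $L^2$ and $L^\infty$ norms of the attribute density relative to the arcsine law. We deduce bounds on forgetting for few-shot rules with a margin.

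## Notation

- $\mathbb H$ is a real Hilbert space of any dimension, with inner product $(\cdot,\cdot)$. Complex spaces are treated as real ones.
- $\mathcal P_m$, $m\ge1$, is the class of maps $\phi(x)=\sum_{|\alpha|\le m}h_\alpha x^\alpha$, with $x\in\mathbb R^n$ and $h_\alpha\in\mathbb H$.
- $D_m=\binom{n+m}{n}$. The values of any $\phi\in\mathcal P_m$ span at most $D_m$ dimensions.
- $\cos_\phi(x,y)$ is the cosine of the angle between $\phi(x)$ and $\phi(y)$. It is set to $1$ if either vector vanishes.
- For $\delta\in(0,1)$ we write $L=\log(1/\delta)$ and $R=1+m/n+m/L$.
- $\sigma$ is the uniform probability measure on the circle $\mathbb T=\mathbb R/2\pi\mathbb Z$.
- $C$ denotes absolute constants, and "the cube" is $[-1,1]^n$.

## I. Introduction

High-dimensional spaces contain exponentially many nearly orthogonal vectors [4]. Tyukin, Sutton and Gorban [1] used the typicality of such configurations to justify learning from few examples after a nonlinear feature map. Their failure probabilities have the form $C^*A(1-\delta^2)^{\beta/2}$, where $\beta$ describes the volumes of pre-images of balls. For the identity map, $\beta=n$. For other maps the value of $\beta$ is a hypothesis, and one hopes that it is much larger.

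Subsequent work asks whether feature maps accelerate the blessing of dimensionality [2], and computes the separability produced by standard polynomial kernels [3]. These studies analyse given kernels. Here we ask what the best kernel can do. Some restriction is necessary, because a measurable map can send any density to the uniform distribution on a sphere of any dimension. We restrict only the degree.

The closest earlier bounds that we know concern packing. Zhang and Kileel [5] bound the metric entropy of a polynomial image in the unit ball, at a fixed scale, by $O(n\log m+n\log\dim\mathbb H)$. For angles, Haussler's packing theorem [6] and Warren's count of sign patterns [7] remove the second term. Neither bound improves as $\delta\to0$. The tensor power argument of Welch [8] and Alon [9] (see also [10]) does improve, but it loses a factor $(\log R)^n$ when applied to polynomial maps.

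Theorem 1 removes this loss and shows that $R$ is the correct base, up to an absolute constant. Its lower bound assumes nothing about the data. Theorem 2 determines the constant for independent attributes. For the uniform distribution on the cube, which is used in the experiments of [1], the best probability of failing quasi-orthogonality behaves as $(\pi^2L/2m)^n$. The best small-ball probability behaves as $(2\pi L/m)^n$. The standard polynomial kernel reaches at most about half of these exponents.

Section II formulates the problem. Section III proves the two theorems and applies the first to few-shot learning. Section IV concludes.

## II. Preliminaries and problem formulation

Suppose that a classifier $F$ has been trained on data from a distribution $P_X$. Given examples $x^1,\dots,x^k$ of a new class, we consider updates
$$F_{new}(x)=\begin{cases}\ell_{new},&(v,\phi(x))\ge\theta_0,\\F(x),&\text{otherwise},\end{cases}\qquad\|v\|=1.\tag1$$
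The prototype rule of [1] takes $v=\bar\phi/\|\bar\phi\|$, where $\bar\phi=k^{-1}\sum_i\phi(x^i)$.

The class $\mathcal P_m$ is invariant under $\phi\mapsto(\phi-c)/r$. We may therefore take the centre and radius of [1] to be $0$ and $1$. Call $\phi$ *normalised* for a distribution $P$ if $\|\phi\|\le1$ almost surely. For independent $x,y\sim P$, put
$$q(\phi)=P\big(|\cos_\phi(x,y)|>\delta\big),$$
and, for normalised $\phi$,
$$\omega(\phi)=\sup_{\|\xi\|\le\delta}P\big(\|\phi(x)-\xi\|\le\sqrt{1-\delta^2}\big).$$
The proofs in [1] use their Assumptions 1–3 through the estimate
$$\omega(\phi)\le C^*A(1-\delta^2)^{\beta/2},\tag2$$
where $C^*$ is a volume ratio constant and $A$ bounds the density.

**Problem 1.** Determine $q_m=\inf q(\phi)$ over $\phi\in\mathcal P_m$, and $\omega_m=\inf\omega(\phi)$ over normalised $\phi\in\mathcal P_m$.

Both quantities depend on $P$ and $\delta$. The following lemma relates them and allows us to work with maps of constant norm.

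**Lemma 1.** Let $\delta\le1/2$.

(a) If $\phi$ is normalised and $\|v\|=1$, then $P((\phi(x),v)\ge\delta\|\phi(x)\|)\le\omega(\phi)$. Consequently, $q(\phi)\le3\omega(\phi)$.

(b) Suppose that, almost surely, $\|\psi\|=1$ and $\|\phi-\psi\|\le\delta^2/16$ for some $\phi\in\mathcal P_m$. Then
$$q_m\le P\big(|(\psi(x),\psi(y))|\ge\delta/2\big),\qquad \omega_m\le\sup_{\|v\|=1}P\big((\psi(x),v)\ge\delta/2\big).$$

*Proof of Lemma 1.* (a) On the event in question, with $t=\|\phi(x)\|\in[0,1]$,
$$\|\phi(x)-\delta v\|^2\le t^2-2\delta^2t+\delta^2\le1-\delta^2.$$
This proves the first claim, and also gives $P(\phi=0)\le\omega(\phi)$. For the second claim, use $v=\pm\phi(y)/\|\phi(y)\|$ when $\phi(y)\ne0$.

(b) We have $\big\|\phi/\|\phi\|-\psi\big\|\le\delta^2/8$, which gives the first bound. The map $\phi'=\phi/(1+\delta^2/16)$ is normalised and is also within $\delta^2/8$ of $\psi$. If $\|\phi'-\xi\|\le\sqrt{1-\delta^2}$, then $\|\psi-\xi\|\le1-3\delta^2/8$. Hence $\xi\ne0$, and $v=\xi/\|\xi\|$ satisfies
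$$(\psi,v)\ge(1-\|\psi-\xi\|^2)^{1/2}\ge\delta/2.\qquad\square$$

**Remark 1.** By part (a), $\omega(\phi)$ for $P=P_X$ bounds the probability that rule (1) with $\theta_0=\delta$ relabels an old data point. Our constructions establish estimates of the form (2) at a prescribed $\delta$. We do not claim that they satisfy the volume inequality of [1] at all centres and radii.

## III. Main results

Section III-A treats arbitrary distributions, and Section III-B treats independent attributes. Section III-C, on few-shot learning, can be read directly after Section III-A.

### A. Quasi-orthogonality for arbitrary distributions

We use two known facts about $N$ vectors in $\mathbb R^D$.

- *Welch's inequality* [8]. Unit vectors $z_i$ satisfy $\sum_{i,j}(z_i,z_j)^2\ge N^2/D$.
- *Forster's theorem* [11]. Suppose that $N\ge D$ and any $D$ of the vectors $v_i$ are linearly independent. Then there is an invertible $T$ such that the vectors $w_i=Tv_i/\|Tv_i\|$ satisfy $\sum_iw_iw_i^\top=(N/D)I$. In particular, $\sum_{i,j}(w_i,w_j)^2=N^2/D$.

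The idea is to multiply the given kernel by an auxiliary polynomial kernel for which Welch's inequality is an equality. The product cannot be much closer to orthogonal than the auxiliary kernel, because its degree is only $m$ higher.

**Lemma 2 (Quasi-orthogonal sets).** Let $\phi\in\mathcal P_m$ and $\delta\in(0,1)$. If $|\cos_\phi(x^i,x^j)|\le\delta$ for all $1\le i<j\le N$, then $N\le2(eR)^n$.

*Proof of Lemma 2.* Let $s=\lfloor nm/L\rfloor$. Then
$$D_{s+m}\le(eR)^n,\qquad\frac{D_{s+m}}{D_s}=\prod_{j=1}^m\Big(1+\frac n{s+j}\Big)\le e^{nm/(s+1)}\le\frac1\delta.\tag3$$
We may assume that $N>D_s$.

Let $v_i\in\mathbb R^{D_s}$ list the monomials of degree at most $s$ at $x^i$. The determinant of any $D_s$ of these vectors is a nonzero polynomial in the points. So, for any $\delta'>\delta$, a small perturbation of the points makes all these determinants nonzero and keeps $|\cos_\phi(x^i,x^j)|\le\delta'$.

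Take $w_i$ from Forster's theorem and put
$$z_i=w_i\otimes\phi(x^i)/\|\phi(x^i)\|.$$
These unit vectors are scalar multiples of values of a single map in $\mathcal P_{s+m}$. Welch's inequality gives
$$\frac{N^2}{D_{s+m}}\le\sum_{i,j}(w_i,w_j)^2\cos^2_\phi(x^i,x^j)\le N+\delta'^2\Big(\frac{N^2}{D_s}-N\Big).$$
Let $\delta'\downarrow\delta$ and use (3). We obtain $(1-\delta)N\le(1-\delta^2)D_{s+m}$, so $N\le2(eR)^n$. $\square$

The matching construction is a geometric mean of one-dimensional Cauchy kernels. We represent it by Fourier features, as in [12].

**Lemma 3.** Let $\delta\le1/2$, $m\ge10L$ and $a=m/(180L)$. There are a map $\psi$ with
$$(\psi(x),\psi(y))=\prod_{i=1}^n\big(1+a^2(x_i-y_i)^2\big)^{-L/n}\tag4$$
and a map $\phi\in\mathcal P_m$ with $\|\phi-\psi\|\le\delta^2/16$ on the cube. For $x$ uniform on the cube, every $y$ and every $b>0$,
$$P\big((\psi(x),\psi(y))\ge\delta^b\big)\le\big(\pi e^b/(2a)\big)^n.\tag5$$

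*Proof of Lemma 3.* Let $G_i,G_i'$ be independent Gamma variables of shape $L/n$ and scale $1$. Put $\xi_i=a(G_i-G_i')$ and $S=\sum_i(G_i+G_i')$. Regard $\psi(x)=e^{\mathrm i(\xi,x)}$ as an element of $L^2$ of this probability space. The characteristic function of the Gamma law gives (4).

Set
$$\phi(x)=\mathbf 1_{\{S\le30L\}}\sum_{j=0}^m\frac{(\mathrm i(\xi,x))^j}{j!}.$$
On the cube, $S\le30L$ implies $|(\xi,x)|\le m/6$. The Taylor remainder is then at most $(m/6)^{m+1}/(m+1)!\le2^{-m}$. Since $Ee^{S/2}=4^L$,
$$\|\phi(x)-\psi(x)\|^2\le4^{-m}+4^Le^{-15L}\le2\delta^{13}\le(\delta^2/16)^2.$$

Finally, the $(n/L)$-th power of (4) has mean at most $(\pi/(2a))^n$. Markov's inequality gives (5). $\square$

**Theorem 1 (The distribution-free law).** For every distribution on $\mathbb R^n$ and every $\delta\in(0,1)$,
$$q_m\ge\tfrac12(eR)^{-n}.$$
If $\delta\le1/2$, then also $\omega_m\ge\frac16(eR)^{-n}$.

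Conversely, for all $n$, $m$ and $\delta\le1/2$, some distribution has $q_m\le(C/R)^n$. If $e^{-n}\le\delta\le1/2$, the uniform distribution on the cube has both $q_m\le(C/R)^n$ and $\omega_m\le(C/R)^n$.

*Proof of Theorem 1.* Draw $M$ independent points, and join two of them when $|\cos_\phi|>\delta$. By Lemma 2, independent sets in this graph have size at most $N=2(eR)^n$. By Turán's theorem, the graph has at least $M(M/N-1)/2$ edges. Taking expectations and letting $M\to\infty$ gives $q(\phi)\ge1/N$. Lemma 1(a) gives the bound on $\omega_m$.

For the converse, first let $L>n$. Choose $D_m$ points at which interpolation by polynomials of degree at most $m$ is uniquely solvable. Let $P$ be uniform on them, and let $\phi$ list their Lagrange polynomials. The images of the points are orthonormal, so
$$q(\phi)=1/D_m\le(1+m/n)^{-n}\le(2/R)^n.$$

Now let $L\le n$, and let $P$ be uniform on the cube. If $m<10L$, then $R\le21$ and there is nothing to prove. Otherwise Lemma 3 applies, and $R\le540a$. Let $S=\{x:(\psi(x),v)\ge\delta/2\}$ have positive probability, where $\|v\|=1$. For independent $x,y$ conditioned to lie in $S$, (5) gives
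$$\frac{\delta^2}4\le\|E\psi(x)\|^2=E(\psi(x),\psi(y))\le\delta^5+\frac{(\pi e^5/(2a))^n}{P(S)}.$$
Since $\delta^5\le\delta^2/8$ and $\delta^{-2}\le e^{2n}$, we get $P(S)\le(C/R)^n$. Lemma 1 completes the proof. $\square$

**Remark 2.** Whenever (2) holds for a normalised map of degree at most $m$, with $\delta\le1/2$, we must have
$$\beta\le\frac{2n\log(eR)+2\log(6C^*A)}{-\log(1-\delta^2)}.$$
For $\delta\ge e^{-n}$, the cube attains (2) with $C^*A=1$ and numerator $2n\log(R/C)$. Thus, at fixed $\delta$ and large $m$, the best effective dimension has order $n\log m$, although the feature space may have $\binom{n+m}{m}$ dimensions.

**Remark 3.** The standard kernel $(1+(x,y))^m$ is far from optimal on the cube. Put $s=(1-\delta^{2/m})^{1/2}$. If $\|x\|\ge\sqrt n/2$ and $\|x-y\|_\infty<s/2$, the angle between $(1,x)$ and $(1,y)$ has sine less than $s$, so $|\cos_\phi(x,y)|>\delta$. Hence $\liminf_nq(\phi)^{1/n}\ge s/4$. For large $m$ this has order $\sqrt{L/m}$, whereas the optimum has order $L/m$.

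### B. The exact law for independent attributes

**Assumption 1.** The coordinates of $x$ are independent, with a common density $p$ supported and continuous on $[-1,1]$. The function
$$w(\theta)=\pi|\sin\theta|\,p(\cos\theta)$$
satisfies $\int w^{-s}d\sigma<\infty$ for some $s>0$.

The last condition holds, for example, if $p(x)\ge c(1-x^2)^b$ for some $b,c>0$. The function $w$ is the ratio of $p$ to the arcsine density. If $\theta$ has law $w\sigma$, then $\cos\theta$ has density $p$. Norms of $w$ are taken with respect to $\sigma$.

For the lower bound we need a coupling of two samples which keeps every polynomial of degree $m$ correlated and has as much entropy as possible. We obtain it by a ground-state transform of a Cauchy process whose long jumps have been suppressed.

**Lemma 4 (Coupling).** Let $\varepsilon>0$, and let $h>0$ be an even trigonometric polynomial such that $\nu=h^2\sigma$ is a probability measure. For each $\tau>0$ there is a bounded probability density $g_\tau$ on $(\mathbb T^2,\sigma^2)$, with both marginals $\nu$, having the following properties.

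(a) Let $(\theta_i,\eta_i)$ be independent pairs with density $g_\tau$, and put $x_i=\cos\theta_i$, $y_i=\cos\eta_i$. For all $n$, $m$ and $\phi\in\mathcal P_m$,
$$E(\phi(x),\phi(y))\ge e^{-(1+\varepsilon)\tau m}E\|\phi(x)\|^2.$$

(b) As $\tau\to0$,
$$\int g_\tau\log g_\tau\,d\sigma^2\le\log\frac1{4\tau}+\int\log h^2\,d\nu+o(1).$$

*Proof of Lemma 4.* For $a>0$, let $\Lambda$ be the Fourier multiplier on $\mathbb T$ with symbol
$$\lambda(j)=|j|-\frac{1-e^{-a|j|}}a=\frac1\pi\int_{\mathbb R}(1-\cos jt)\Big(\frac1{t^2}-\frac1{t^2+a^2}\Big)dt.$$
By the Lévy–Khinchine formula, $e^{-\tau\Lambda}$ is convolution with a probability density $k_\tau$. The Poisson kernel $W_\tau(t)=\sum_{j\in\mathbb Z}e^{-\tau|j|+\mathrm ijt}$ is the convolution of $k_\tau$ with a compound Poisson law of total intensity $\tau/a$. Hence $k_\tau\le e^{\tau/a}W_\tau$.

Let $d=\deg h$ and $V=(\Lambda h)/h$. Each $\lambda(j)$ tends to $0$ with $a$, so we can fix $a$ with
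$$\lambda(d)+\|V\|_\infty\le\varepsilon.$$
The self-adjoint operator $e^{-\tau(\Lambda-V)}$ fixes $h$. By the Trotter product formula, its kernel satisfies $0\le T_\tau(\theta,\eta)\le e^{\varepsilon\tau}k_\tau(\theta-\eta)$. Thus $h(\theta)T_\tau(\theta,\eta)h(\eta)$ is a density with both marginals $\nu$.

Let $g_\tau$ be the average of this density and its image under $\eta\mapsto-\eta$. The averaging changes neither the marginals nor the law of $(\cos\theta,\cos\eta)$.

(a) The operator $\mathsf A=h^{-1}(\Lambda-V)h$ is self-adjoint on $L^2(\nu)$ and annihilates constants. Let $\mathcal T_j\subset L^2(\nu)$ be the space of trigonometric polynomials of degree at most $j$. Let $\mathsf N$ act as multiplication by $j$ on $\mathcal T_j\ominus\mathcal T_{j-1}$. Since $h\mathcal T_j\subset\mathcal T_{j+d}$, every trigonometric polynomial $f$ satisfies
$$(f,\mathsf Nf)_\nu=\sum_{j\ge0}\operatorname{dist}_\nu(f,\mathcal T_j)^2\ge\sum_{j\in\mathbb Z}(|j|-d)_+\,|\widehat{fh}(j)|^2.$$
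Also $\lambda(j)\le\lambda(d)+(|j|-d)_+$. So, if $\int f\,d\nu=0$,
$$(f,\mathsf Af)_\nu\le(f,\mathsf Nf)_\nu+\varepsilon\|f\|_\nu^2\le(1+\varepsilon)(f,\mathsf Nf)_\nu.$$
The outer terms do not change when a constant is added to $f$, so the inequality between them holds for all $f$.

Let $\Phi$ be a scalar coordinate of $\phi(\cos\theta_1,\dots,\cos\theta_n)$. It lies in the sum of the spaces $\bigotimes_i\mathcal T_{\alpha_i}$ with $|\alpha|\le m$. Applying the last inequality in each variable gives
$$\Big(\Phi,\sum_i\mathsf A_i\Phi\Big)\le(1+\varepsilon)\Big(\Phi,\sum_i\mathsf N_i\Phi\Big)\le(1+\varepsilon)m\|\Phi\|^2.$$
Jensen's inequality for the spectral measure of $\sum_i\mathsf A_i$ now yields
$$E\,\Phi(\theta)\Phi(\eta)=\big(\Phi,e^{-\tau\sum_i\mathsf A_i}\Phi\big)\ge e^{-(1+\varepsilon)\tau m}\|\Phi\|^2.$$
Summing over the coordinates proves (a).

(b) Write $W_\pm=W_\tau(\theta\pm\eta)$ and $G=h(\theta)h(\eta)(W_-+W_+)/2$. Then $g_\tau\le e^{O(\tau)}G$ and $\int G\le1$, so $\int|g_\tau-G|=O(\tau)$. Since $|\log G|=O(\log(1/\tau))$,
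$$\int g_\tau\log g_\tau\le\int G\log G+o(1).$$
By symmetry,
$$\int G\log G=\int h(\theta)h(\eta)W_-\Big[\log\frac{h(\theta)h(\eta)}2+\log W_-+\log\Big(1+\frac{W_+}{W_-}\Big)\Big]d\sigma^2.$$
The first term tends to $\int\log h^2d\nu-\log2$.

For the second term, the autocorrelation of $h$ is $1+O(t^2)$, and $t^2W_\tau(t)=O(\tau)$ on $[-\pi,\pi]$. Up to $o(1)$, this term therefore equals
$$\int W_\tau\log W_\tau\,d\sigma=-\log(1-e^{-2\tau})=\log\frac1{2\tau}+o(1).$$

For the third term, $\log(1+u)\le\sqrt u$ gives the bound $\|h\|_\infty^2(\int\sqrt{W_\tau}\,d\sigma)^2=o(1)$. $\square$

For the upper bound we use the first Lebedev–Milin inequality [13, §5.1]. For finitely many complex numbers $c_j$, it states that
$$\int\Big|\exp\sum_{j\ge1}c_je^{\mathrm ij\theta}\Big|^2d\sigma\le\exp\sum_{j\ge1}j|c_j|^2.\tag6$$

**Theorem 2 (The exact law).** Let Assumption 1 hold and let $\delta\le1/2$. As $n\to\infty$ and then $m\to\infty$, the iterated lower and upper limits of both
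$$\frac{m\,q_m^{1/n}}{4L\|w\|_2^2}\qquad\text{and}\qquad\frac{m\,\omega_m^{1/n}}{4L\|w\|_\infty}$$
lie between $1$ and $\exp\big((4+\log(1+L))/L\big)$. In particular, they tend to $1$ as $\delta\to0$.

*Proof of Theorem 2.*

*Step 1: lower bounds.* Fix $h$ and $\varepsilon$ as in Lemma 4, and put $\tau=L/((1+2\varepsilon)m)$. Then $\delta'=e^{-(1+\varepsilon)\tau m}>\delta$. Let $Q$ be the law of $n$ independent pairs with density $g_\tau$. The zero map has $q=\omega=1$, so let $\phi\in\mathcal P_m$ be nonzero. Put $\mathcal E=\{\cos_\phi(x,y)>\delta\}$.

Expand $\phi$ in products of $\nu$-orthonormal trigonometric polynomials. There are $O(n^m)$ terms, each with at most $m$ nonconstant factors. By the Cauchy–Schwarz inequality, $\|\phi\|^2\le O(n^m)E_Q\|\phi\|^2$ on the cube. Lemma 4(a) then gives
$$\delta'\le\delta+O(n^m)\,Q(\mathcal E).$$
So $Q(\mathcal E)\ge cn^{-m}$, with $c>0$ independent of $n$ and $\phi$.

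Let $\ell=\log\big(g_\tau(\theta,\eta)/(w(\theta)w(\eta))\big)$. By Assumption 1, $\ell$ is integrable under $g_\tau$ and $Ee^{s\ell}<\infty$. For every $t>0$, the event $\sum_i\ell(\theta_i,\eta_i)>n(E\ell+t)$ therefore has exponentially small $Q$-probability. Changing measure on its complement gives, for large $n$,
$$q(\phi)\ge\tfrac c2n^{-m}e^{-n(E\ell+t)}.$$
By Lemma 4(b), as $m\to\infty$,
$$\liminf_nq_m^{1/n}\ge e^{-E\ell}\ge(4-o(1))\,\tau\exp\int\log\frac{w^2}{h^2}\,d\nu.\tag7$$

Next, let $\phi$ be normalised. Draw $x$ from $P$, and independently draw the angles of $y$ from $\nu$. Then $\phi(y)\ne0$ almost surely, so Lemma 1(a) bounds the probability of $\mathcal E$ by $\omega(\phi)$. The same change of measure, with $h(\eta)^2$ in place of $w(\eta)$, gives
$$\liminf_n\omega_m^{1/n}\ge(4-o(1))\,\tau\exp\int\log w\,d\nu.\tag8$$

Every even continuous probability density is a uniform limit of admissible functions $h^2$, and $\log w$ is integrable. In (7), let $h^2$ approach $w^2/\|w\|_2^2$. In (8), let it approach continuous densities supported where $w$ is nearly maximal. Letting $\varepsilon\to0$ proves both lower bounds.

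*Step 2: the feature map.* Fix $\varepsilon>0$, and now write $x_i=(1+\varepsilon)\cos\theta_i$ with $\theta_i\in[0,\pi]$. With respect to $\sigma$, the angle has density $f=2\pi((1+\varepsilon)^2-x_i^2)^{1/2}p(x_i)$ on $[0,\pi]$, and zero elsewhere. As $\varepsilon\to0$,
$$\|f\|_2^2\to2\|w\|_2^2,\qquad\|f\|_\infty\to2\|w\|_\infty.\tag9$$

Put $\tau=(1+\varepsilon)L/m$ and $H=-\log(1-e^{-2\tau})$. Define two measures on $(0,\infty)$:
$$d\mu=\frac{2\,dt}{\lceil t\rceil},\qquad d\rho=Le^{-2\tau\lceil t\rceil}d\mu.$$
The measure $\rho$ has mass $2LH$, and
$$\int\lceil t\rceil\,d\rho=\frac{2L}{e^{2\tau}-1}\le\frac m{1+\varepsilon}.\tag{10}$$
Let $K=\lfloor2LH\rfloor-1=O(\log m)$. Starting at $0$, cut off consecutive intervals $B_1,\dots,B_{K+1}$ of $\rho$-mass one. Put $B=B_1\cup\dots\cup B_K$ and $b_l=L\mu(B_l)$.

Jensen's inequality gives $\frac12\log b_l\ge\int_{B_l}\tau\lceil t\rceil\,d\rho$. The complement of $B$ has $\rho$-mass below $2$. Splitting it at $\tau\lceil t\rceil=\frac12\log(1+L)$ shows that, as $m\to\infty$,
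$$\int_{B^c}\tau\lceil t\rceil\,d\rho\le\log(1+L)+\frac L{1+L}+o(1).$$
The integral over the whole half-line tends to $L$. So, for large $m$,
$$\frac12\sum_{l=1}^K\log b_l\ge L-\Gamma,\qquad\Gamma=1+\log(1+L).\tag{11}$$

Let $Z(\theta)\in L^2(B,\mu)$ be the function $t\mapsto e^{\mathrm i\lceil t\rceil\theta}$. Splitting $B$ into its intervals defines unit vectors $\psi_l(x)$ through
$$\mathbf Z(x)=(Z(\theta_1),\dots,Z(\theta_n))=\bigoplus_{l=1}^K\sqrt{nb_l/L}\;\psi_l(x).$$
Our map is $\psi=\psi_1\otimes\dots\otimes\psi_K$.

To approximate it by a polynomial, write $e^{\mathrm ij\theta}=T_j(u)+\mathrm iU_{j-1}(u)\sqrt{1-u^2}$, where $u=\cos\theta$ and $T_j,U_j$ are the Chebyshev polynomials. On $|u|\le1/(1+\varepsilon)$, a Taylor polynomial of degree $O(\log m)$ approximates the square root with relative error at most $1/m$. Substitution gives polynomial maps $\phi_l$ with $\|\phi_l-\psi_l\|\le1/m$ and
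$$\deg\phi_l\le\int_{B_{l+1}}\lceil t\rceil\,d\rho+O(\log m).$$
By (10), their tensor product has degree at most $m/(1+\varepsilon)+O(\log^2m)\le m$. Its distance from $\psi$ is at most $(1+1/m)^K-1=o(1)$. Hence Lemma 1(b) applies for large $m$, uniformly in $n$.

For $z\in L^2(B,\mu)$, extended by zero, we have
$$(z,Z(\theta))=2\operatorname{Re}\sum_jc_je^{\mathrm ij\theta},\qquad c_j=\frac12\int_{j-1}^j\bar z\,d\mu.$$
The Cauchy–Schwarz inequality gives $\sum_jj|c_j|^2\le\|z\|^2/2$. By (6),
$$\int e^{(z,Z(\theta))}d\sigma\le e^{\|z\|^2/2}.\tag{12}$$

*Step 3: the upper bound on $q_m$.* Let $\eta_i$ be the angles of $y$, and put $r_l=(\psi_l(x),\psi_l(y))$. If $|\prod_lr_l|\ge\delta/2$, then (11) and the inequality $u\ge1+\log u$ give
$$\sum_l\sqrt{b_l}\,|r_l|\ge K-\Gamma-1.$$
For fixed signs $s_l$, let $z$ equal $s_lb_l^{-1/2}$ on $B_l$. Then $\|z\|^2=K/L$, and
$$\frac nL\sum_ls_l\sqrt{b_l}\,r_l=\sum_{i=1}^n(z,Z(\theta_i-\eta_i)).$$
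The differences $\theta_i-\eta_i$ are independent, with density at most $\|f\|_2^2$. Markov's inequality, (12) and a union bound over the signs yield
$$q_m\le2^K\|f\|_2^{2n}\exp\Big(-n\,\frac{K-2\Gamma-2}{2L}\Big).\tag{13}$$

*Step 4: the upper bound on $\omega_m$.* We use spectral truncation followed by a net, a standard device in large deviations (cf. [14]). Let $S=\{x:(\psi(x),v)\ge\delta/2\}$ have positive probability, where $\|v\|=1$. Write $E_S$ for expectation over independent samples conditioned to lie in $S$.

Put $\zeta=\delta^2/(8K)$. The operator $E_S\psi_l\psi_l^\top$ has trace one. Let $\Pi_l$ project onto its eigenspaces with eigenvalues at least $\zeta^2$, so that $\Pi_l$ has rank at most $\zeta^{-2}$. Put $r_l'=(\Pi_l\psi_l(x),\Pi_l\psi_l(y))$. Then $E_S(r_l-r_l')^2$ is the sum of the squares of the discarded eigenvalues, which is at most $\zeta^2$.

With $Y=\prod_l\|\Pi_l\psi_l(x)\|\le1$, it follows that
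$$\frac{\delta^2}4\le\|E_S\psi\|^2=E_S\prod_lr_l\le E_S\prod_lr_l'+K\zeta\le(E_SY)^2+\frac{\delta^2}8.$$
Thus $E_SY\ge\delta/3$, and therefore $P(S)\le(12/\delta)P(Y\ge\delta/4)$.

Let $\Pi=\bigoplus_l\Pi_l$. When $Y\ge\delta/4$, (11) and $u\ge1+\log u$ give
$$\|\Pi\mathbf Z\|^2=\frac nL\sum_lb_l\|\Pi_l\psi_l\|^2\ge\frac nL(K-2\Gamma-3).$$
By (12), every unit vector $z$ satisfies $P((z,\mathbf Z)\ge t)\le\|f\|_\infty^ne^{-t^2/2}$ for $t\ge0$. The rank of $\Pi$ is bounded independently of $n$ and $v$. The unit sphere of its range thus has a $1/n$-net of size polynomial in $n$. A union bound over this net gives
$$\omega_m\le\|f\|_\infty^n\exp\Big(-n\,\frac{K-2\Gamma-3}{2L}+o(n)\Big).\tag{14}$$

Finally, $K\ge2LH-2$ and $e^{-H}\le2(1+\varepsilon)L/m$. Substitute these into (13) and (14), take $n$-th roots, and use (9). This proves both upper bounds. $\square$

**Remark 4.** For the uniform density, $\|w\|_2^2=\pi^2/8$ and $\|w\|_\infty=\pi/2$, which gives the values in the Introduction. In general $1\le\|w\|_2^2\le\|w\|_\infty$, and truncations of the arcsine density bring both quantities arbitrarily close to $1$. The best base under Assumption 1 is therefore asymptotic to $4L/m$.

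### C. Few-shot learning with polynomial feature maps

The limit in Theorem 1 also applies to the classifiers themselves. We model the new class as a random subpopulation, such as a cluster of errors of $F$, chosen so that each example has marginal law $P_X$. The examples may be dependent. The class may be arbitrarily small, so the lower bound below is not caused by overlap between classes.

**Theorem 3 (Few-shot learning).**

(a) Let $\phi\in\mathcal P_m$ be normalised for $P_X$, and let each of $x^1,\dots,x^k$ have marginal law $P_X$. Suppose that $v$ and $\theta_0$ in (1) are chosen from the examples so that $\max_i(v,\phi(x^i))\ge\theta_0+\gamma$, where $\gamma\in(0,1]$ is fixed. Then, for an independent $x\sim P_X$,
$$P\big(F_{new}(x)\ne F(x)\big)\ge\frac1{4k}\Big(\frac{\gamma^2}{28m}\Big)^n.$$

(b) Let $P_X$ be uniform on the cube and let $m\ge7$. There is a normalised $\phi\in\mathcal P_m$ with the following property. Take any new class in the cube of $\ell_\infty$-diameter at most $20/m$, and any $k\ge1$ examples from it. The prototype rule with $\theta_0=1/2$ accepts the whole class with margin $2/5$, and
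$$P\big(F_{new}(x)\ne F(x)\big)\le k(C/m)^n.$$

*Proof of Theorem 3.* (a) Put $\tilde\phi=(1,\phi)$. When $\|\phi(x)\|,\|\phi(y)\|\le1$, expanding the Gram determinant of $\tilde\phi(x)$ and $\tilde\phi(y)$ gives
$$\|\phi(x)-\phi(y)\|^2\le4\big(1-\cos^2_{\tilde\phi}(x,y)\big).$$
Apply Theorem 1 to $\tilde\phi$ with $\delta^2=1-\gamma^2/4$. Here $L\ge\gamma^2/8$, so $eR\le28m/\gamma^2$. Under every distribution for which $\phi$ is normalised, two independent feature vectors therefore lie within distance $\gamma$ with probability at least $q_0=\frac12(\gamma^2/(28m))^n$.

Let $u(y)=P_X(\|\phi(x)-\phi(y)\|\le\gamma)$. Applying the last statement to $P_X$ conditioned on $\{u\le t\}$ shows that $P_X(u\le t)\le t/q_0$. Hence
$$E\min_iu(x^i)\ge\int_0^{q_0/k}\Big(1-\frac{kt}{q_0}\Big)dt=\frac{q_0}{2k}.$$
The accepted half-space contains the ball of radius $\gamma$ about some $\phi(x^i)$, which proves (a).

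(b) Take the map of Lemma 3 with $\delta=1/2$, normalised as in the proof of Lemma 1(b). On the cube, its kernel $\kappa$ differs from (4) by at most $1/16$.

For two points of the class, (4) is at least $0.98$, so $\kappa\ge0.9$. Hence $0.9\le\|\bar\phi\|^2\le1$, and $(v,\phi(x))\ge0.9$ throughout the class.

If a point $x$ of the cube is accepted, then $\kappa(x^i,x)\ge\|\bar\phi\|/2$ for some $i$. The kernel (4) at $(x^i,x)$ then exceeds $1/4$. Apply (5) with $b=2$ and sum over $i$. $\square$

## IV. Conclusion

At a fixed threshold, a polynomial feature map of degree $m$ can raise the exponent in the few-shot guarantees of [1] from order $n$ to order $n\log m$, and no further. Explicit kernels attain this limit. For independent attributes, at high degree and small threshold, the leading constant is set by how far the attribute distribution is from the arcsine law.

Two questions remain open. The first is the best constant over dependent distributions: in the regime of Theorem 2, our results place the optimal base between $L/(em)$ and $4L/m$. The second is the regime of bounded $R$, where Theorem 1 does not determine the exponent to leading order. This regime includes the classical problem of nearly orthogonal spherical codes.
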